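# Width lower bounds for two-layer physics-informed neural networks: the curse of dimensionality on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer physics-informed neural networks (PINNs) are widely expected to avoid the curse of dimensionality when the data of the equation are Barron functions. We prove that they do not, even for Poisson's equation on the unit ball of $\mathbb R^d$, $d\ge4$, with a single ReLU neuron as the source. For any activation, any weights and any training algorithm, a PINN of width $m$ has expected loss at least $c\,d^{-13/2}m^{-8/(d-2)}$. The exponent of $m$ is sharp up to replacing $d-2$ by $d-1$. A lower bound $m^{-O(1/d)}$ holds on every bounded smooth domain. In contrast, a three-layer PINN on the ball, with its output layer trained by stochastic gradient descent (SGD), reaches expected loss $\epsilon$ for every Barron source with $4d+\mathrm{poly}(1/\epsilon)$ neurons and $\mathrm{poly}(1/\epsilon)$ samples.

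## 1 Introduction

A main reason for solving partial differential equations (PDEs) with PINNs (Raissi et al., 2019) is the prospect of working in high dimension. A two-layer network of width $m$ approximates a Barron function with squared error $O(1/m)$ in every dimension (Barron, 1993). One hopes that a narrow network also solves a PDE whose data are Barron functions.

The first convergence results for training two-layer PINNs needed a width that grows with the number of samples (Luo and Yang, 2020; Gao et al., 2023). Zeng and Gu (2025) proposed that the width should instead be governed by the structure of the source. They study Poisson's equation on the unit ball and state a threshold $c/\epsilon^{q}$ for reaching loss $O(\epsilon)$, where the dimension is absorbed into the constants and the source lies in a class built from the network itself. General domains and three-layer networks are left open. This raises the question of how wide the network must be for a source that is simple in the usual sense.

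The known answers are mostly encouraging. Elliptic equations with Barron data admit dimension-free approximation rates on the whole space (Chen et al., 2021; Chen et al., 2026), and on the cube with Neumann (Lu et al., 2021) or Dirichlet conditions (Chen and Huang, 2025). The last paper lists general domains as an open problem. On the ball, E and Wojtowytsch (2020) showed that the harmonic extension of a ReLU neuron is not a Barron function and suggested that depth may be needed. Their argument is specific to ReLU and gives no bound on the width. On half-spaces and rectangles the same failure is mild, since accuracy $\epsilon$ costs only a Barron norm of order $|\log\epsilon|$ (Wojtowytsch, 2026).

Width lower bounds are known for worst-case Sobolev functions (Maiorov, 1999) and for targets designed to separate depths (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2019; Zhu and Ren, 2026). The closest precedent for our method is the work of Oskolkov (1997, 2008) on ridge approximation of radial and harmonic functions on the disc. Konovalov et al. (2008) treated radial functions in any fixed dimension. We know of no earlier superpolynomial width lower bound for Poisson's equation with a Barron source.

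### 1.1 Our contributions

We show that a curved boundary by itself brings back the curse of dimensionality for two-layer networks.

Firstly, we consider the model problem of Zeng and Gu with $f(x)=\max(x_1,0)$. Every two-layer PINN $\phi$ of width $m$ satisfies (Theorem 3.4)
$$\mathcal L(\phi)\ge c\,d^{-13/2}\,m^{-8/(d-2)},\qquad d\ge4,\ m\ge1,$$
where $c>0$ is absolute. Loss $\epsilon$ therefore requires width at least $(c\,d^{-13/2}/\epsilon)^{(d-2)/8}$, which is $d^{\Omega(d)}$ for $\epsilon=d^{-7}$. The weights are unrestricted, and each neuron may have its own activation. In this generality, every exponent below $8/(d-1)$ is attained (Theorem 3.6). We also bound the $L^2$ error of the solution, so boundary penalties and the deep Ritz method meet the same obstruction.

Secondly, on every bounded smooth domain there is a single-neuron source for which the squared $L^2$ error is at least $c\,m^{-50/(d-3)}$ (Theorem 4.1). Hence the dimension-free rates known for the cube do not extend to smooth domains.

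Finally, one more layer removes the obstruction on the ball. A three-layer $\mathrm{ReLU}^3$ PINN, initialized from the given source and trained by SGD in its output layer, converges with a rate and a constant independent of $d$ (Theorem 5.2).

The lower bounds share one mechanism. The Dirichlet condition converts high frequencies of the source into thin layers along the boundary, and a short sum of ridge functions cannot concentrate along a whole sphere (Theorem 3.1).

### 1.2 Organization of the paper

Section 2 describes the model and the tools. Section 3 treats the ball, and Section 4 treats general domains. Section 5 analyzes SGD for three-layer PINNs, and Section 6 concludes. The lemmas of Section 2 are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Throughout, $d\ge4$. Let $B_\nu$ be the closed unit ball of $\mathbb R^\nu$, and put $B=B_d$ and $S=\partial B$. Balls and spheres carry their uniform probability measures. On a ball, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to the corresponding $L^2$ space. We write $x=(x_1,x')$, $t_+=\max(t,0)$, and $\mathbb I_E$ for the indicator of $E$. Positive constants $c,C$ are absolute unless a subscript or the text says otherwise.

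### 2.2 Problem and PINN model

We consider
$$\Delta u=f\ \text{ in }B,\qquad u=0\ \text{ on }S. \tag{2.1}$$
Following Zeng and Gu, the boundary condition is built into the trial function $\phi=(|x|^2-1)v$, where $v$ is a network. The expected loss is
$$\mathcal L(\phi)=\|\Delta\phi-f\|^2 .$$
On a convex domain, every $e\in H^2\cap H^1_0$ satisfies $\|\nabla^2e\|_{L^2}\le\|\Delta e\|_{L^2}$, with the Frobenius norm on the left (Grisvard, 1985, Chapter 3). Hence
$$\mathcal L(\phi)\ge\|\partial_1^2(u-\phi)\|^2. \tag{2.2}$$

### 2.3 Classes of functions

In any dimension, let $\mathcal R_m$ be the set of ridge sums
$$v(x)=\sum_{i=1}^m g_i(w_i\cdot x)$$
with arbitrary vectors $w_i$ and arbitrary $g_i\in C(\mathbb R)$. It contains all two-layer networks of width $m$ with continuous activation, and it is preserved under composition with affine maps. Let $\mathcal R_m^2$ be the subclass with $g_i\in C^2(\mathbb R)$. The two-layer PINNs of width $m$ belong to
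$$\mathcal N_m=\{(|x|^2-1)v:\ v\in\mathcal R_m^2\}.$$

**Lemma 2.1.** *Let $I$ be a finite set of multi-indices such that $\alpha\in I$ and $\beta\le\alpha$ imply $\beta\in I$. For continuous $g_\alpha$, the function $\sum_{\alpha\in I}x^\alpha g_\alpha(w\cdot x)$ is a locally uniform limit of elements of $\mathcal R_{|I|}$. If all $g_\alpha$ are $C^2$, it is a local $C^2$ limit of elements of $\mathcal R^2_{|I|}$. In particular, for $\phi\in\mathcal N_m$, both $\phi$ and $\partial_1^2\phi$ lie in the $L^2(B)$ closure of $\mathcal R_{(2d+1)m}$.*

For odd $p\ge1$, let $\mathcal B_p$ consist of the sources
$$f(x)=\int (w\cdot x+b)_+^p\,d\mu(w,b), \tag{2.3}$$
where $\mu$ is a signed measure on $S\times[-1,1]$ of total variation one. Every ReLU Barron function on $B$ is a multiple of an element of $\mathcal B_1$.

### 2.4 Orthogonal polynomials

Let $\mathcal V_n\subset L^2(B)$ be the space of polynomials of degree at most $n$ that are orthogonal to all polynomials of lower degree. Then $L^2(B)=\bigoplus_n\mathcal V_n$. Let $\Pi_n$ be the projection onto $\mathcal V_n$. The next facts are classical (Logan and Shepp, 1975; Petrushev, 1998).

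**Lemma 2.2.** *We have $\Pi_n\mathcal R_m\subset\mathcal R_m$, and $\mathcal V_n$ contains the homogeneous harmonic polynomials of degree $n$.*

Put $\lambda=(d-2)/2$. On $S$, the coordinate $x_1$ has density $A_d(1-t^2)^{\lambda-1/2}$. Let $Y_n$ be its orthonormal polynomials, with positive leading coefficients. They satisfy $-\Delta_SY_n=\Lambda_nY_n$, where $\Lambda_n=n(n+d-2)$. The function
$$Z_n(x)=|x|^nY_n(x_1/|x|)$$
is a homogeneous harmonic polynomial depending only on $x_1$ and $|x'|$, and $\|Z_n\|^2=d/(2n+d)$.

**Lemma 2.3.** *The following hold.*

*(a) $\int_Sx_1^2Y_n(x_1)^2\le1/2$.*

*(b) $\partial_1Z_n=\gamma_nZ_{n-1}$ with $\gamma_n\ge n$.*

*(c) $A_d^2Y_n(0)^2\ge c\sqrt d$ for even $n$.*

We also use Markov's inequality. On a convex body $\mathcal K$, polynomials of degree $n$ satisfy $\max|\nabla P|\le C_{\mathcal K}n^2\max|P|$ (Wilhelmsen, 1974). On an interval the same inequality holds in $L^2$ (DeVore and Lorentz, 1993).

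## 3 Approximation Analysis on the Unit Ball

We first show that short ridge sums cannot form a boundary layer (Theorem 3.1). They therefore stay far from the harmonics $Z_n$ of high degree (Theorem 3.2). Expanding the solution in these harmonics gives the main result (Theorem 3.4).

### 3.1 Ridge sums and boundary layers

For $G\in L^2(B_\nu)$, let $\bar G$ be its average over all orthogonal transformations. Let $\Sigma_\delta=\{z\in B_\nu:1-|z|^2\le\delta\}$.

**Theorem 3.1.** *Let $\nu\ge2$, $k\ge1$, $0<\delta<1$, and*
$$D=\binom{\nu+k-1}{k},\qquad \kappa=\sqrt{m/D}+\sqrt{k(k+\nu)\delta}.$$
*Then $\|\bar v\,\mathbb I_{\Sigma_\delta}\|\le\kappa\|v\|$ for all $v\in\mathcal R_m$. Consequently, every $G\in L^2(B_\nu)$ satisfies*
$$(1+\kappa)\operatorname{dist}(G,\mathcal R_m)\ge\|\bar G\,\mathbb I_{\Sigma_\delta}\|-\kappa\|G\|. \tag{3.1}$$

*Proof.* We may assume that the directions $w_i$ of $v$ are unit vectors. Let $\mathcal Q_k$ be the span of $1,|z|^2,\dots,|z|^{2k-2}$. Put $F=\bar v\,\mathbb I_{\Sigma_\delta}$ and write $F=Q+F_0$, with $Q\in\mathcal Q_k$ and $F_0\perp\mathcal Q_k$. Both parts are radial, and
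$$\|F\|^2=\langle v,F\rangle=\langle v,Q\rangle+\langle v,F_0\rangle. \tag{3.2}$$

*Step 1: the polynomial part.* Put $a=\nu/2-1$. The $j$-th orthonormal Jacobi polynomial for the weight $s^a$ on $[0,1]$ equals $\sqrt{2j+a+1}$ at $s=1$. By the Cauchy–Schwarz inequality, every polynomial $q$ of degree less than $k$ satisfies
$$q(1)^2\le K\int_0^1q(r)^2r^a\,dr,\qquad K=k(k+a).$$
Write $Q(z)=q(|z|^2)$ and $I(s)=\int_0^sq(r)^2r^a\,dr$. Applying the inequality to $r\mapsto q(sr)$ gives $sI'(s)\le KI(s)$. Hence
$$I(1-\delta)\ge(1-\delta)^KI(1)\ge(1-K\delta)I(1),$$
that is, $\|Q\,\mathbb I_{\Sigma_\delta}\|^2\le K\delta\|Q\|^2$. Since $\|Q\|^2=\langle F,Q\,\mathbb I_{\Sigma_\delta}\rangle$, we obtain
$$\|Q\|\le\sqrt{K\delta}\,\|F\|. \tag{3.3}$$

*Step 2: a potential for $F_0$.* Extend $F_0$ by zero. It is radial and has integral zero, so by Newton's theorem its Newtonian potential $\chi_1$ is radial and vanishes outside $B_\nu$. For $0\le j\le k-2$,
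$$\int\chi_1\,\Delta|z|^{2j+2}=-\int F_0\,|z|^{2j+2}=0,$$
so $\chi_1\perp\mathcal Q_{k-1}$. After $k$ such steps we obtain $\chi\in L^2(\mathbb R^\nu)$, supported in $B_\nu$, with $(-\Delta)^k\chi=F_0$ on $\mathbb R^\nu$.

*Step 3: removing the directions of $v$.* The real homogeneous polynomials of degree $k$ form a space of dimension $D$. Those vanishing at $w_1,\dots,w_m$ form a subspace of dimension $D'\ge D-m$. Choose a basis $p_1,\dots,p_D$, orthonormal on the unit sphere, whose first $D'$ elements span this subspace. By rotation invariance, $\sum_{j\le D}p_j(\xi)^2=D|\xi|^{2k}$. Therefore
$$P(\xi):=\frac1D\sum_{j\le D'}p_j(\xi)^2=(1-M(\xi))|\xi|^{2k},$$
where $M$ is homogeneous of degree zero, takes values in $[0,1]$, and has spherical mean $(D-D')/D\le m/D$.

Let $F_1=P(-i\nabla)\chi$. It is supported in $B_\nu$, and $\hat F_1=P\hat\chi=(1-M)\hat F_0$, so $F_1\in L^2$. Its Fourier transform vanishes on each line $\mathbb Rw_i$. Thus the marginal of $F_1$ in each direction $w_i$ is zero, and $\langle v,F_1\rangle=0$. Since $\hat F_0$ is radial and $M^2\le M$, Plancherel's theorem gives $\|F_0-F_1\|^2\le(m/D)\|F_0\|^2$. It follows that
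$$|\langle v,F_0\rangle|=|\langle v,F_0-F_1\rangle|\le\sqrt{m/D}\,\|v\|\,\|F\|. \tag{3.4}$$

Substituting (3.3) and (3.4) into (3.2) yields $\|F\|\le\kappa\|v\|$. Finally,
$$\|\bar G\,\mathbb I_{\Sigma_\delta}\|\le\|G-v\|+\kappa\|v\|\le(1+\kappa)\|G-v\|+\kappa\|G\|,$$
which gives (3.1). ∎

The test function $F_1$ is exactly orthogonal to each neuron. This is why no bound on the weights is needed.

### 3.2 Distance between harmonic functions and ridge sums

Put $D_k=\binom{d+k-2}{k}$.

**Theorem 3.2.** *If $m\le D_k/64$, then every $H=\sum_nh_nZ_n\in L^2(B)$ satisfies*
$$\operatorname{dist}(H,\mathcal R_m)^2\ge\frac d{75}\sum_{n\ge384k(k+d)}\frac{h_n^2}{n}.$$

*Proof.* Let $\delta=1/(64k(k+d))$ and
$$E=\{x\in B:\ 1-|x|^2\le\delta(1-x_1^2)\}.$$
Parametrize the slice $x_1=t$ by $x'=\sqrt{1-t^2}\,z$ with $z\in B_{d-1}$. The set $E$ becomes $\Sigma_\delta$, and $v\in\mathcal R_m$ restricts to a sum of $m$ ridge functions of $z$. Theorem 3.1 applies with $\nu=d-1$ and $\kappa\le1/4$. Squaring and integrating over $t$, we get
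$$\|\tilde v\,\mathbb I_E\|\le\tfrac14\|v\|, \tag{3.5}$$
where $\tilde v$ is the average of $v$ over the orthogonal transformations of $x'$.

Let $n\ge384k(k+d)$, so that $n\delta\ge6$. Under the probability density $Z_n^2/\|Z_n\|^2$, the variables $|x|$ and $x/|x|$ are independent. The radial law, and Lemma 2.3(a) with Chebyshev's inequality, give
$$\mathbb P\big(1-|x|^2>\tfrac\delta4\big)=\big(1-\tfrac\delta4\big)^{n+d/2}\le e^{-3/2}<\tfrac14,\qquad \mathbb P\big(x_1^2\le\tfrac34|x|^2\big)\ge\tfrac13 .$$
If $1-|x|^2\le\delta/4$ and $x_1^2\le\frac34|x|^2$, then $x\in E$. So $\mathbb P(E)\ge1/4$, which means $\|Z_n\mathbb I_E\|\ge\frac12\|Z_n\|$. As $\tilde Z_n=Z_n$, (3.5) gives
$$\tfrac12\|Z_n\|\le\|Z_n-v\|+\tfrac14\|v\|\le\tfrac54\|Z_n-v\|+\tfrac14\|Z_n\|.$$
Hence $\operatorname{dist}(Z_n,\mathcal R_m)^2\ge\|Z_n\|^2/25\ge d/(75n)$. By Lemma 2.2,
$$\|H-v\|^2=\sum_n\|h_nZ_n-\Pi_nv\|^2\ge\sum_nh_n^2\operatorname{dist}(Z_n,\mathcal R_m)^2,$$
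and the result follows. ∎

This gives a lower bound for every source that depends on one direction.

**Corollary 3.3.** *Let $f(x)=U''(x_1)$ with $U\in C^2(\mathbb R)$, and put $c_n=\int_SU(x_1)Y_n(x_1)$. Suppose $m\le D_k/(160d)$, and let $n_k=400k(k+d)$. Then*
$$\mathcal L(\phi)\ge\frac d{75}\sum_{n\ge n_k}n^3c_n^2\quad\text{for }\phi\in\mathcal N_m,\qquad \|u-\phi\|^2\ge\frac d{75}\sum_{n\ge n_k}\frac{c_n^2}{n}\quad\text{for }\phi\in\mathcal N_m\cup\mathcal R_m .$$

*Proof.* The solution is $u=U(x_1)-H$, where $H=\sum c_nZ_n\in H^2(B)$ is the harmonic extension of $U(x_1)|_S$. Put $m'=(2d+1)m+1$, so that $m'\le\frac52dm\le D_k/64$. By Lemma 2.1, $U(x_1)-\phi$ lies in the closure of $\mathcal R_{m'}$. Theorem 3.2 then gives the second bound.

For $\phi\in\mathcal N_m$, the function $f-\partial_1^2\phi$ lies in the same closure. By (2.2), $\mathcal L(\phi)\ge\operatorname{dist}(\partial_1^2H,\mathcal R_{m'})^2$. By Lemma 2.3(b),
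$$\partial_1^2H=\sum_n\gamma_n\gamma_{n-1}c_nZ_{n-2},\qquad \frac{\gamma_n^2\gamma_{n-1}^2}{n-2}\ge n^3\quad(n\ge3).$$
Since $n_k-2\ge384k(k+d)$, Theorem 3.2 gives the first bound. ∎

### 3.3 Main result of approximation

**Theorem 3.4.** *Let $p\ge1$ be odd and $f(x)=(x_1)_+^p$. For all $d\ge4$ and $m\ge1$,*
$$\mathcal L(\phi)\ge c_p\,d^{3/2}\big(d\,m^{1/(d-2)}\big)^{-4p-4}\qquad\text{for all }\phi\in\mathcal N_m, \tag{3.6}$$
$$\|u-\phi\|^2\ge c_p\,d^{3/2}\big(d\,m^{1/(d-2)}\big)^{-4p-12}\qquad\text{for all }\phi\in\mathcal N_m\cup\mathcal R_m, \tag{3.7}$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Take $U(t)=t_+^{p+2}/((p+1)(p+2))$. On functions of $t=x_1$, the operator $\Delta_S$ acts as $(1-t^2)\partial_t^2-(d-1)t\partial_t$. Hence, with $\delta_0$ the Dirac mass,
$$\Delta_St_+^q=q(q-1)t_+^{q-2}-\Lambda_qt_+^q\quad(q\ge3),\qquad \Delta_St_+=\delta_0-\Lambda_1t_+ .$$
Testing against $Y_n$, we find that $b_{n,q}=\int_S(x_1)_+^qY_n(x_1)$ satisfies
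$$(\Lambda_q-\Lambda_n)b_{n,q}=q(q-1)b_{n,q-2},\qquad(\Lambda_1-\Lambda_n)b_{n,1}=A_dY_n(0). \tag{3.8}$$
Let $n\ge\max(d,p+3)$ be even. For each of the $(p+3)/2$ odd numbers $q\le p+2$ we have $0<\Lambda_n-\Lambda_q\le2n^2$. By (3.8) and Lemma 2.3(c), the coefficients in Corollary 3.3 satisfy
$$c_n^2=\frac{(p!)^2A_d^2Y_n(0)^2}{\prod_q(\Lambda_n-\Lambda_q)^2}\ge c\,2^{-p}\sqrt d\;n^{-2p-6}.$$

Now choose $k=\lceil26\,d\,m^{1/(d-2)}\rceil$. Then
$$D_k\ge\Big(\frac k{d-2}\Big)^{d-2}\ge26^{d-2}m\ge160\,d\,m,$$
so Corollary 3.3 applies. The number $n_*=\max(n_k,p+3)$ is at most $C_pd^2m^{2/(d-2)}$. Summing over even $n\ge n_*$, we obtain lower bounds of order $d^{3/2}n_*^{-2p-2}$ and $d^{3/2}n_*^{-2p-6}$, with constants depending only on $p$. These are (3.6) and (3.7). ∎

Theorem 3.4 holds for every choice of the parameters, so it is unaffected by the optimizer and by the number of samples. The source is one neuron and vanishes at the origin. Without the boundary condition, one neuron would solve the equation exactly. Any width threshold $c/\epsilon^q$ for the expected loss that covers the source $(x_1)_+$ must have $q\ge(d-2)/8$.

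**Remark 3.1.** Theorem 3.2, with the second identity in (3.8) and the same $k$, shows that the harmonic function $H$ with boundary values $(x_1)_+$ satisfies $\operatorname{dist}(H,\mathcal R_m)^2\ge c\,d^{-13/2}m^{-8/(d-2)}$. This is the example of E and Wojtowytsch (2020).

At a fixed accuracy, no single polynomial in $d$ bounds the width either, if the frequency of the source may grow linearly with $d$.

**Corollary 3.5.** *Let $1\le k\le d$ and $\omega=1600k(k+d)$. For one of the sources $\cos\omega x_1$ and $\sin\omega x_1$, every $\phi\in\mathcal N_m$ with $m\le D_k/(160d)$ has $\mathcal L(\phi)\ge c/k$.*

*Proof.* Take $U=-f/\omega^2$ for each source, and let $c_n,c_n'$ be the two coefficient sequences. The numbers $q_n=\omega^4(c_n^2+c_n'^2)$ satisfy
$$\sum_nq_n=1,\qquad\sum_n\Lambda_nq_n=\int_S|\nabla_Se^{i\omega x_1}|^2=\omega^2(1-1/d)\ge\tfrac34\omega^2 .$$
For $n<n_k=\omega/4$ we have $\Lambda_n\le\omega^2/8$, and for $n\ge n_k$ we have $\Lambda_n\le2n^2$. Hence $\sum_{n\ge n_k}n^2q_n\ge\omega^2/4$, and Hölder's inequality gives $\sum_{n\ge n_k}n^3q_n\ge\omega^3/8$. By Corollary 3.3, one of the two sources has loss at least $d/(1200\,\omega)\ge c/k$. ∎

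Thus, for small fixed $\epsilon$ and large $d$, a plane wave of frequency $O(d/\epsilon)$ requires width $d^{\Omega(1/\epsilon)}$.

### 3.4 Sharpness of the exponent

The following construction uses directions that collapse onto $e_1$, a device Oskolkov (2008) used in the plane.

**Theorem 3.6.** *Fix $d$ and let $f(x)=(x_1)_+$. For every $r<8/(d-1)$ we have $\inf_{\phi\in\mathcal N_m}\mathcal L(\phi)\le C_{d,r}\,m^{-r}$.*

*Proof.* Fix $\varepsilon\in(0,1)$, let $k$ be large, and put $n=\lceil k^{2-\varepsilon}\rceil$. Constants may depend on $d$ and $\varepsilon$. Let $U(t)=t_+^3/6$. The third derivative of $U(2\cos\theta)$ has bounded variation, so the $l$-th cosine coefficient of $U(2\cos\theta)$ is $O(l^{-4})$. Truncating the cosine series gives $U=U_n+V$, where $U_n$ is a uniformly bounded polynomial of degree at most $n$ and
$$\|V^{(i)}\|_{L^2(-1,1)}\le Cn^{i-7/2},\qquad i=0,1,2 .$$

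*High frequencies.* The normalized Legendre kernel at the endpoint is a polynomial $J$ of degree $k$ with $J(1)=1$ and $\|J\|_{L^2(0,1)}=1/(k+1)$. By Markov's inequality, $\|J^{(j)}\|_{L^2(0,1)}\le Ck^{2j-1}$ for $j\le2$. Put $\phi_1=V(x_1)(1-J(|x|^2))$. The pair $(x_1,|x|^2)$ has a bounded density, so
$$\|\Delta\phi_1-V''(x_1)\|\le C\sum_{i+j\le2}n^{i-7/2}k^{2j-1}\le Cn^{-7/2}k^3 .$$

*Low frequencies.* Write $U_n=\sum_{l\le n}a_lY_l/Y_l(1)$, where $|a_l|\le Cn^d$. Laplace's formula for Gegenbauer polynomials reads
$$Z_l(x)/Y_l(1)=\mathbb E\,(x_1+i\zeta|x'|)^l,$$
with $\zeta$ the first coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. Substitute $x_1=t$ and $|x'|=\sqrt{1-t^2}\cos\varphi$, and expand this function as $\sum_{j\le l/2}b_{lj}(t)\cos2j\varphi$. Each $b_{lj}$ is a polynomial of degree at most $l$ divisible by $(1-t^2)^j$. So the $j$-th term is a polynomial in $x$ of total degree at most $l$ and of degree at most $2j$ in $x'$.

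For real $a,\varphi,\beta$ we have the identity
$$|t+ia\cos(\varphi+i\beta)|^2=(t^2+a^2)\cosh^2\beta-(t\sinh\beta-a\sin\varphi)^2 .$$
With $a=\zeta\sqrt{1-t^2}$, this is at most $e^{\beta^2}$. Shifting the contour by $\beta=2j/n$ gives $|b_{lj}|\le2e^{n\beta^2/2-2j\beta}=2e^{-2j^2/n}$ on $[-1,1]$.

The solution of (2.1) with source $U_n''(x_1)$ is $\sum_{l,j}a_lb_{lj}(t)(1-\cos2j\varphi)$. Let $\phi_2$ be the part with $j\le k$. It vanishes on $S$, where $\varphi=0$. The omitted part is a polynomial of degree at most $n$, so Markov's inequality gives
$$\|\Delta\phi_2-U_n''(x_1)\|\le Cn^{d+6}e^{-2k^2/n}.$$

Therefore $\mathcal L(\phi_1+\phi_2)\le Ck^{-8+7\varepsilon}$. Moreover,
$$\phi_1+\phi_2=(|x|^2-1)\sum_{|\alpha|\le2k}(x')^\alpha g_\alpha(x_1)$$
with $g_\alpha\in C^2$. By Lemma 2.1, this is a $C^2$ limit of elements of $\mathcal N_m$ with $m=\binom{d-1+2k}{2k}\le Ck^{d-1}$. Taking $\varepsilon$ small completes the proof. ∎

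## 4 Approximation Analysis on General Domains

The symmetry of the ball is not essential. Near a boundary point of positive curvature, thin slices of any domain are almost ellipsoids, and Theorem 3.1 applies to them.

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary. Let $x^0\in\partial\Omega$ be a point where all principal curvatures are positive. Such a point always exists, for example a point of $\overline\Omega$ farthest from the origin. We consider trial functions $\varrho v$, where
$$\varrho\in C^\infty(\overline\Omega),\qquad|\varrho(x)|\ge c_0\operatorname{dist}(x,\partial\Omega)\quad\text{for some }c_0>0 .$$
This includes $\varrho=1$ and every smooth defining function of $\Omega$. In this section, constants may depend on $d$, $\Omega$, $\varrho$ and $f$.

**Theorem 4.1.** *Let $f(x)=(w\cdot x+b)_+$ with $|w|=1$, where the hyperplane $w\cdot x+b=0$ contains $x^0$ and is not tangent to $\partial\Omega$ there. Let $\Delta u=f$ in $\Omega$ and $u=0$ on $\partial\Omega$. Then*
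$$\|u-\varrho v\|_{L^2(\Omega)}^2\ge c\,m^{-50/(d-3)}\qquad\text{for all }m\ge1\text{ and }v\in\mathcal R_m .$$

*Proof.* We use affine coordinates $(s,y,\xi)$ centered at $x^0$. Here $s=w\cdot x+b$, $\xi$ is the component along the inner normal, and $y\in\mathbb R^{d-2}$ is the component orthogonal to both $w$ and the normal. Locally $\Omega=\{\xi>h(s,y)\}$, where $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)$ is positive definite. Put $t=\xi-h(s,y)$, which is comparable to the distance to the boundary. The function $H=s_+^3/6-u$ is harmonic and equals $s_+^3/6$ on $\partial\Omega$.

*Step 1: the singular part of $H$.* Near $x^0$ the Euclidean gradients $\nabla s$ and $\nabla t$ are independent. So the equation
$$|\nabla s|^2+2a\,\nabla s\cdot\nabla t+a^2|\nabla t|^2=0$$
has a smooth root $a(x)$ with $\operatorname{Im}a>0$. Let $\zeta=s+at$. In $\overline\Omega$ we have $\operatorname{Im}\zeta\ge0$ and $|\zeta|\asymp|s|+t$, and $\nabla\zeta\cdot\nabla\zeta$ is $t$ times a smooth function. On the closed upper half-plane define
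$$\Psi(z)=\frac{z^3}6\Big(1+\frac i\pi\log z\Big).$$
Then $\operatorname{Re}\Psi(s)=s_+^3/6$ for real $s$, and $\Psi^{(4)}(z)=i/(\pi z)$. Hence $W=H-\operatorname{Re}\Psi(\zeta)$ vanishes on $\partial\Omega$ near $x^0$, and
$$-\Delta W=\operatorname{Re}\big[\Psi''(\zeta)\,\nabla\zeta\cdot\nabla\zeta+\Psi'(\zeta)\,\Delta\zeta\big].$$
Since $t/|\zeta|$ is bounded, the second derivatives of the right side are $O(1+|\log t|)$. The right side thus lies in $W^{2,q}$ for all $q<\infty$, and so in $C^{1,1/2}$. By boundary Schauder regularity (Gilbarg and Trudinger, 2001, Chapter 6), $W$ is $C^{3,1/2}$ up to the boundary near $x^0$.

Next, $\partial_s\zeta=1$ at $x^0$, and
$$t\,\partial_s^4\operatorname{Re}\Psi(\zeta)=\operatorname{Re}\frac{i(\partial_s\zeta)^4}{\pi(a+s/t)}+O(t|\log t|).$$
As $x\to x^0$ and $s/t\to0$, this tends to $\operatorname{Im}a(x^0)/(\pi|a(x^0)|^2)>0$. So there is $r>0$ such that
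$$c/t\le\partial_s^4\operatorname{Re}\Psi(\zeta)\le C/t\qquad\text{if }x\in\Omega,\ |x-x^0|\le r,\ |s|\le rt. \tag{4.1}$$

*Step 2: a family of slices.* Let $h_0(y)=h(0,y)$ and let $\delta>0$ be small. For $|y_0|\le r_0$, $0\le s\le5\delta^3$ and $L\delta^3\le\tau\le2L\delta^3$, define an affine map $z\mapsto X(z;s,y_0,\tau)$ on $B_{d-2}$. Its coordinates are $s$ and
$$y=y_0+\sqrt2\,\delta\,\big(\nabla^2h_0(y_0)\big)^{-1/2}z,\qquad \xi=h_0(y_0)+\nabla h_0(y_0)\cdot(y-y_0)+\delta^2+\tau .$$
By Taylor's formula, $t=\tau+\delta^2(1-|z|^2)+O(\delta^3)$ at this point, with a constant independent of $L$. Fix $r_0$ small and $L$ large. For all small $\delta$, these points lie in the region of (4.1), and
$$t\asymp\delta^2\,(\delta+1-|z|^2). \tag{4.2}$$

For $0\le s\le\delta^3$, write $X_j=X(\,\cdot\,;s+j\delta^3,y_0,\tau)$ and form the fourth difference
$$G=\sum_{j=0}^4(-1)^j\binom4j\,H\circ X_j .$$
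By (4.1), the contribution of $\operatorname{Re}\Psi(\zeta)$ is positive and comparable to $\delta^{12}/t\ge c\delta^{10}$. The contribution of $W$ is $O(\delta^{21/2})$. So, uniformly in $(s,y_0,\tau)$,
$$G(z)\asymp\frac{\delta^{10}}{\delta+1-|z|^2},\qquad\|G\|\le C\delta^{19/2},\qquad\|\bar G\,\mathbb I_{\Sigma_\delta}\|\ge c\,\delta^{19/2}.$$
Apply (3.1) with $\nu=d-2$ and $k=\lfloor c_1\delta^{-1/2}\rfloor$, where $c_1$ is small. Since $D\ge ck^{d-3}$, there is $c_2>0$ such that
$$\operatorname{dist}(G,\mathcal R_{m'})\ge c\,\delta^{19/2}\qquad\text{whenever }m'\le c_2\,\delta^{-(d-3)/2}. \tag{4.3}$$

*Step 3: comparison with the network.* Let $e=u-\varrho v$, and let $q_j$ be the Taylor polynomial of degree 12 of $\varrho\circ X_j$ at $z=0$. Then $|\varrho\circ X_j-q_j|\le C\delta^{13}$, while $|\varrho\circ X_j|\ge c\delta^3$ by (4.2). Since $u$ is bounded,
$$|(\varrho v)\circ X_j-q_j\,(v\circ X_j)|\le C\delta^{10}\,|(\varrho v)\circ X_j|\le C\delta^{10}(1+|e\circ X_j|).$$
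Now $H=s_+^3/6-\varrho v-e$, and $s$ is constant on each slice. By Lemma 2.1, with $m'=1+5\binom{d+10}{12}m$,
$$\operatorname{dist}(G,\mathcal R_{m'})\le C\delta^{10}+C\sum_j\|e\circ X_j\| .$$
Take $\delta=c_3m^{-2/(d-3)}$ with $c_3$ small. Then (4.3) applies and gives $\sum_j\|e\circ X_j\|^2\ge c\,\delta^{19}$.

Integrate this over the parameters $(s,y_0,\tau)$, which fill a set of volume $c\,\delta^6$. For fixed $z$ and $j$, the map $(s,y_0,\tau)\mapsto X_j(z)$ is injective with Jacobian bounded below, because $y_0\mapsto y$ differs from the identity by $O(\delta)$ in $C^1$. Fubini's theorem yields $\|e\|^2_{L^2(\Omega)}\ge c\,\delta^{25}$, which is the claim. ∎

If $\varrho$ vanishes on $\partial\Omega$ and $v\in\mathcal R_m^2$, Poincaré's inequality gives the same lower bound for the PINN loss. For $d>53$ the rate is slower than $1/m$. The solution then lies outside the Barron space of every continuous activation, since membership would give the rate $1/m$.

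## 5 Optimization and Generalization Analysis for Three-Layer PINNs

We return to the ball. E and Wojtowytsch (2020) observed that a ridge source produces a solution depending on only two variables, and suggested exploiting this with a third layer. We carry this out with bounds independent of $d$.

Let $\sigma(t)=t_+^3$. For $w\in S$ and $\theta=(\vartheta,\beta)$, with $\vartheta$ a unit vector of $\mathbb R^2$ and $|\beta|\le3$, put
$$\ell(x;w,\theta)=\vartheta_1\,w\cdot x+\vartheta_2|x|^2+\beta .$$
We use the trial function
$$\phi(x;a)=\frac{|x|^2-1}{d}\sum_{i=1}^ma_i\,\sigma\big(\ell(x;w_i,\theta_i)\big). \tag{5.1}$$
On $B$, the neurons $\sigma(x_j+l)$, $l=1,\dots,4$, span the cubic polynomials in $x_j$. So the sum in (5.1) is a three-layer $\mathrm{ReLU}^3$ network with hidden widths $4d$ and $m$.

Define
$$\psi(x;w,\theta)=d^{-1}\Delta\big[(|x|^2-1)\sigma(\ell(x;w,\theta))\big],$$
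so that $\Delta\phi=\sum_ia_i\psi(\cdot\,;w_i,\theta_i)$. Since $|\ell|\le5$, $|\nabla\ell|\le3$ and $|\Delta\ell|\le2d$, we have $|\psi|\le R$ for an absolute constant $R$. Let $\mathcal D$ be the uniform distribution of $\theta$.

**Lemma 5.1.** *There is a linear map $g\mapsto\alpha_g$ from univariate polynomials to $L^2(\mathcal D)$ such that, if $\deg g\le n$ and $n\ge1$,*
$$g(w\cdot x)=\mathbb E_{\theta\sim\mathcal D}\big[\alpha_g(\theta)\psi(x;w,\theta)\big]\quad(x\in B,\ w\in S),\qquad\|\alpha_g\|_{L^2(\mathcal D)}\le Cn^{10}\max_{[-1,1]}|g| .$$

*Proof.* With $t=w\cdot x$ and $s=|x|^2$,
$$\Delta\big[(|x|^2-1)P(t,s)\big]=2dP+4tP_t+8sP_s+(s-1)(P_{tt}+4tP_{ts}+4sP_{ss}+2dP_s).$$
This operator preserves the span of the monomials $t^is^j$ with $i+2j\le n$. It is injective by uniqueness for (2.1), and hence bijective. Let $P$ be the preimage of $g(t)$. By the maximum principle, the solution $(|x|^2-1)P$ is bounded in modulus by $(1-|x|^2)\max|g|/(2d)$. So $Q=d\cdot P$ satisfies $|Q|\le\frac12\max|g|$ on the planar convex body $\mathcal K=\{t^2\le s\le1\}$, which does not depend on $d$. Markov's inequality gives $\|Q\|_{H^5(\mathcal K)}\le Cn^{10}\max|g|$.

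It remains to represent $Q$ by planar neurons; see Liu et al. (2025) for general results of this type. Apply a bounded linear extension operator $H^5(\mathcal K)\to H^5(\mathbb R^2)$ (Stein, 1970), and still call the result $Q$. Fourier inversion in polar coordinates gives
$$Q(z)=\int_{|\vartheta|=1}h_\vartheta(\vartheta\cdot z)\,d\vartheta,\qquad h_\vartheta(y)=C\int_{\mathbb R}|r|\,\hat Q(r\vartheta)e^{iry}\,dr .$$
By Plancherel's theorem, $\int\|h_\vartheta\|^2_{H^4(\mathbb R)}\,d\vartheta\le C\|Q\|_{H^5}^2$. For $|y|\le2$, Taylor's formula at $-2$ gives
$$h_\vartheta(y)=q_\vartheta(y)+\frac16\int_{-2}^2h_\vartheta^{(4)}(-\beta)\,\sigma(y+\beta)\,d\beta,$$
where $q_\vartheta$ is a cubic with coefficients $O(\|h_\vartheta\|_{H^4})$. The map $q\mapsto\int_2^3q(\beta)(y+\beta)^3d\beta$ is a linear bijection on cubics, and $(y+\beta)^3=\sigma(y+\beta)$ in this range. Hence
$$Q(z)=\mathbb E_{\mathcal D}\big[\alpha_g(\theta)\sigma(\vartheta\cdot z+\beta)\big]\quad\text{on }\mathcal K,\qquad\|\alpha_g\|_{L^2(\mathcal D)}\le C\|Q\|_{H^5(\mathcal K)}.$$
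Substitute $z=(w\cdot x,|x|^2)$, multiply by $(|x|^2-1)/d$ and apply $\Delta$. Differentiation under the expectation is allowed because $\sigma\in C^2$. ∎

Suppose $f\in\mathcal B_p$ is given through (2.3). We draw $(w_i,b_i)\sim|\mu|$ and $\theta_i\sim\mathcal D$ independently, set $a^{(0)}=0$, and run
$$a^{(t+1)}=a^{(t)}-\eta\nabla L_t(a^{(t)}),\qquad L_t(a)=\big|\Delta\phi(x^{(t)};a)-f(x^{(t)})\big|^2,$$
where the $x^{(t)}$ are independent uniform points of $B$. The analysis combines Lemma 5.1 with standard arguments for random features (Rahimi and Recht, 2008) and smooth convex losses (Srebro et al., 2010).

**Theorem 5.2.** *Let $p\ge1$ be odd, $f\in\mathcal B_p$ and $\eta=1/(4mR^2)$. For all $m,T\ge1$,*
$$\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\mathcal L\big(\phi(\cdot\,;a^{(t)})\big)\Big]\le C_p\,\min(m,T)^{-\min(p/10,\,1)},$$
*where $C_p$ depends only on $p$.*

*Proof.* Let $n$ be a power of two, and let $g_{b,n}$ be the best uniform approximation of $(t+b)_+^p$ on $[-1,1]$ by polynomials of degree at most $n$. It depends continuously on $b$, and its error is at most $C_pn^{-p}$ by Jackson's theorem. Apply Lemma 5.1 to $g_{b,1}$ and to the differences $g_{b,2^j}-g_{b,2^{j-1}}$. Since $p\ne10$, the function $\alpha_b:=\alpha_{g_{b,n}}$ satisfies
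$$\|\alpha_b\|_{L^2(\mathcal D)}\le K_n:=C_p\max(1,n^{10-p}).$$
Let $\varsigma=d\mu/d|\mu|$ and $a_i^*=\varsigma(w_i,b_i)\,\alpha_{b_i}(\theta_i)/m$. Then $\Delta\phi(\cdot\,;a^*)$ is an average of $m$ independent terms, whose common mean is within $C_pn^{-p}$ of $f$. Therefore
$$\mathbb E\,\mathcal L(\phi(\cdot\,;a^*))\le C_pn^{-2p}+\frac{R^2K_n^2}m,\qquad\mathbb E|a^*|^2\le\frac{K_n^2}m. \tag{5.2}$$

Each $L_t$ is convex, and $|\nabla L_t|^2\le4mR^2L_t=L_t/\eta$. Expanding the square gives
$$|a^{(t+1)}-a^*|^2\le|a^{(t)}-a^*|^2-\eta L_t(a^{(t)})+2\eta L_t(a^*).$$
Sum over $t$ and take expectations, using that $x^{(t)}$ is independent of the initialization and of $a^{(t)}$. By (5.2), the average expected loss is at most
$$2\,\mathbb E\,\mathcal L(\phi(\cdot\,;a^*))+\frac{\mathbb E|a^*|^2}{\eta T}\le C_pn^{-2p}+\frac{CK_n^2}{\min(m,T)} .$$
Choosing $n\asymp\min(m,T)^{1/20}$ completes the proof. ∎

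For $f=(x_1)_+$, loss $d^{-7}$ is thus reached in polynomial time with three layers, whereas two layers need $d^{\Omega(d)}$ neurons. For odd $p\ge11$, the three-layer PINN attains the Monte Carlo rate $1/m$ once $T\ge m$, while no two-layer PINN beats the order $m^{-(4p+4)/(d-2)}$ for $f=(x_1)_+^p$. The initialization uses the given representation of $f$. The lower bounds hold even when this information is available.

## 6 Conclusion

A Barron source does not make Poisson's equation tractable for two-layer networks. On the unit ball, one ReLU neuron forces a width of order $\epsilon^{-(d-2)/8}$, and this exponent is nearly exact when the activation is unrestricted. The width is $\epsilon^{-\Omega(d)}$ on every bounded smooth domain. On the ball, a third layer gives width and sample bounds whose exponents do not depend on the dimension.

The results have several limitations. The lower bounds concern the expected loss and the solution error, and say nothing about the training loss on a finite sample. On general domains the constant is not explicit in $d$, and we have not optimized the number 50 there or the exponent $p/10$ in Theorem 5.2. That theorem trains only the output layer and relies on the symmetry of the ball. It remains to determine for which other domains three layers suffice.

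## Appendix A. Technical Proofs for Lemmas

### A.1 Proof of Lemma 2.1

Let $G$ satisfy $G^{(|\alpha|)}=g_\alpha$. Taking forward differences in $w$ gives
$$h^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta G\big((w+h\beta)\cdot x\big)=x^\alpha\,\mathbb E\,g_\alpha\big((w+h\xi)\cdot x\big),$$
where the $\xi_j$ are independent and $\xi_j$ is a sum of $\alpha_j$ independent uniform variables on $[0,1]$. As $h\to0$, the right side tends to $x^\alpha g_\alpha(w\cdot x)$ locally uniformly, and locally in $C^2$ if $g_\alpha\in C^2$. The sum over $\alpha\in I$ involves only the $|I|$ directions $w+h\beta$, $\beta\in I$.

For the last claim, apply this to each neuron with $I=\{0\}\cup\{e_j,2e_j:j\le d\}$, and note that $\partial_1^2$ maps $\mathcal R^2_{m'}$ into $\mathcal R_{m'}$ for every $m'$. ∎

### A.2 Proof of Lemma 2.2

By rotation, it suffices to treat $g(x_1)$. The average of $x_1^a(x')^\beta$ over the slice $x_1=t$ is a multiple of $t^a(1-t^2)^{|\beta|/2}$, and it is zero if $|\beta|$ is odd. So averaging over slices does not raise the degree of a polynomial. Consequently, the $n$-th orthogonal polynomial $q_n$ for the law of $x_1$ on $B$ satisfies $q_n(x_1)\in\mathcal V_n$. Expanding $g$ in the $q_n$ shows that $\Pi_n[g(x_1)]$ is a multiple of $q_n(x_1)$, which proves the first claim.

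On every sphere centered at the origin, a polynomial of degree less than $n$ is a sum of spherical harmonics of degree less than $n$. This proves the second claim. ∎

### A.3 Proof of Lemma 2.3

We use standard formulas for the Gegenbauer polynomials $C_n^\lambda$ (Szegő, 1975, Section 4.7). Here $\lambda\ge1$, and
$$Y_n=\frac{C_n^\lambda}{\sqrt{A_dh_n}},\qquad h_n=\frac{\pi2^{1-2\lambda}\Gamma(n+2\lambda)}{n!\,(n+\lambda)\Gamma(\lambda)^2},\qquad A_d=\frac{\Gamma(\lambda+1)}{\sqrt\pi\,\Gamma(\lambda+\frac12)} .$$

(a) The three-term recurrence is $tY_n=a_{n+1}Y_{n+1}+a_nY_{n-1}$, where $a_0=0$ and
$$a_n^2=\frac14\Big(1-\frac{\lambda(\lambda-1)}{(n+\lambda)(n+\lambda-1)}\Big)\le\frac14\qquad(n\ge1).$$
The integral equals $a_n^2+a_{n+1}^2$.

(b) The polynomials $\tilde Z_n=|x|^nC_n^\lambda(x_1/|x|)$ have the generating function $\Phi=(1-2x_1y+|x|^2y^2)^{-\lambda}$. It satisfies $\partial_1\Phi=y(y\partial_y+2\lambda)\Phi$, so $\partial_1\tilde Z_n=(n+2\lambda-1)\tilde Z_{n-1}$. After normalization,
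$$\gamma_n^2=(n+2\lambda-1)^2\frac{h_{n-1}}{h_n}=\frac{n(n+2\lambda-1)(n+\lambda)}{n+\lambda-1}\ge n^2 .$$

(c) We have $|C_{2j}^\lambda(0)|=\Gamma(j+\lambda)/(\Gamma(\lambda)\,j!)$. The duplication formula and the inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ give
$$A_dY_{2j}(0)^2=\frac{2j+\lambda}\pi\cdot\frac{\Gamma(j+\lambda)\,\Gamma(j+\frac12)}{\Gamma(j+\lambda+\frac12)\,\Gamma(j+1)}\ge\frac{2j+\lambda}{\pi\sqrt{(j+\lambda)(j+\frac12)}}\ge\frac1\pi .$$
The same inequality gives $A_d\ge\sqrt{\lambda/\pi}\ge c\sqrt d$. ∎
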